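# DETECTING THE GAIN FROM AGGREGATION IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

A richer type of aggregation has a better oracle and a higher price. We ask how large the improvement of the oracle must be before it can be detected from the data. The setting is fixed design Gaussian regression with known variance, a bounded regression function and the worst dictionary of $M$ bounded functions, where $n$ and $M$ are large and $\log M\le\sqrt n$. The gain of linear (L) over model selection (MS) aggregation is detectable at the rate $\sqrt{M\wedge n}/n$. It is the sum of the gains of convex (C) over (MS) and of (L) over (C), and we show that each summand is detectable only at the optimal rate of (C) aggregation. For the first summand this requires either that $M$ be polynomially far from $\sqrt n$ or that the null hypothesis tolerate a small gain. For subset selection with $D\le M/2$ terms and $D\log(eM/D)\le n$, detecting that one more term helps costs as much as mimicking the best $D$ terms. No logarithmic factor is lost. The lower bounds rest on a recursive secret sharing scheme, which also yields a cone with at most $d$ generators in $\mathbb R^d$ that is, up to a constant, as hard to test as any convex set.

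*Key words and phrases.* Aggregation, composite hypotheses, convex cones, minimax testing, oracle risk, secret sharing, subset selection.

## 1. Introduction

Suppose that we observe

$$Y_i=f(X_i)+W_i,\qquad i=1,\dots,n,\tag{1.1}$$

at fixed points $X_i$, with $f$ unknown and Gaussian errors $W_i$. We are also given a dictionary $f_1,\dots,f_M$, for instance estimators computed from another sample. Write $\mathsf f_\lambda=\sum_j\lambda_jf_j$ and $\|g\|_n^2=n^{-1}\sum_ig^2(X_i)$. A set of weights $H\subset\mathbb R^M$ has the oracle risk

$$R(H)=\inf_{\lambda\in H}\|\mathsf f_\lambda-f\|_n^2 .$$

Bunea, Tsybakov and Wegkamp [4], building on [18, 22], consider four such sets: the set $\mathsf{MS}$ of coordinate vectors, the simplex $\mathsf C=\{\lambda:\lambda_j\ge0,\ \sum_j\lambda_j\le1\}$, the set $\mathsf S_D$ of vectors with at most $D$ nonzero coordinates, and $\mathsf L=\mathbb R^M$. The optimal rates of aggregation, that is, the prices of mimicking these oracles, are $(\log M)/n$ for (MS), $M/n$ for (L), and

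$$\psi^C=\begin{cases}M/n,&M\le\sqrt n,\\ \sqrt{\log(eM/\sqrt n)/n},&M>\sqrt n,\end{cases}\qquad\quad\psi^S_D=\frac Dn\log\frac{eM}D$$

for (C) and (S).

It is observed in [4] that none of these types dominates the others. The choice among them is avoided there by constructing one aggregate that competes with all the oracles, an approach later sharpened in [8, 20, 23]. Such an aggregate does not reveal which type of aggregation was needed. Does any convex combination improve on the best single function? Do unrestricted weights add anything? Would one more term help?

For $H\subset H'$, these are questions about the *gain*

$$G(H,H')=R(H)-R(H')\ge0 .$$

We call *optimal rate of detection* the size $\varphi(H,H')$ that the gain must have in order to be distinguishable from zero, whatever the dictionary. Assume that $n$ and $M$ are large and that $\log M\le\sqrt n$. In the (S) cases assume also that $D\le M/2$ and $D\log(eM/D)\le n$. Under the conditions of Section 2 we prove that, for any fixed $\eta>0$,

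$$\varphi(H,H')\asymp\begin{cases}\sqrt{M\wedge n}/n,&\text{for }(\mathsf{MS},\mathsf L),\\ \psi^C,&\text{for }(\mathsf C,\mathsf L),\\ \psi^C,&\text{for }(\mathsf{MS},\mathsf C),\text{ if }M\le n^{1/2-\eta}\text{ or }M\ge n^{1/2+\eta},\\ \psi^S_D,&\text{for }(\mathsf S_D,\mathsf S_{D'}),\text{ if }D<D'\le2D,\\ \psi^S_D+\sqrt{M\wedge n}/n,&\text{for }(\mathsf S_D,\mathsf L).\end{cases}\tag{1.2}$$

The restriction in the third line disappears if the null hypothesis allows a gain equal to a small fixed fraction of the separation.

Thus the gain of (C) over (MS) becomes visible only when it is of the order of the price of (C) aggregation. The gain of (L) can be seen long before it is worth its price. Moreover,

$$G(\mathsf{MS},\mathsf L)=G(\mathsf{MS},\mathsf C)+G(\mathsf C,\mathsf L),$$

and for $M\le n^{1/2-\eta}$ the sum is detected at the rate $\sqrt M/n$, whereas each summand requires $M/n$.

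For fixed $M$, related tests are known in econometrics as tests of forecast encompassing [10]. The first line of (1.2) is the classical $\chi^2$ rate [2]; see also [13] for evaluating a linear oracle without learning it. Our upper bounds use standard tools. The main contribution lies in the lower bounds for the other four lines, where the null hypotheses are large composite sets.

The usual method for such hypotheses is to match moments of product priors [5, 11, 16]. Blanchard, Carpentier and Gutzeit [3] show that, with unit noise, a squared separation of order $d$ suffices to test any convex set in $\mathbb R^d$. They also show that it is needed for the orthant, up to a power of $\log d$. Such logarithms can be intrinsic: for the $\ell_1$ norm, polynomial approximation does improve on plug-in estimation [5].

Carpentier and Verzelen treat sparsity testing for orthonormal dictionaries [6]. They also treat Gaussian random designs [7], where the separation is measured between coefficient vectors and a term $D(\log M)/n$ appears for $D$ below $\sqrt M$. Lower bounds without logarithmic loss are known for general smooth functionals [12, 18], but these functionals are built from exponentially many pieces. Here the whole problem has to be described by $M$ functions. We show that this is possible with priors whose coordinates are strongly dependent.

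Section 2 defines the problem. Sections 3 and 4 present the tests, and Section 5 gives the lower bounds. The appendices contain the proofs.

## 2. Notation and assumptions

Two conditions are in force in all statements about model (1.1).

**Assumption (A1).** The points $X_i$ are distinct, and the $W_i$ are independent $N(0,\sigma^2)$ variables with known $\sigma>0$.

**Assumption (A2).** The functions $f,f_1,\dots,f_M$, $M\ge2$, lie in $\mathcal F_0=\{g:\sup_x|g(x)|\le L\}$, for some $L>0$.

Functions are identified with their values at the design points, and $\langle\cdot,\cdot\rangle_n$ is the scalar product of $\|\cdot\|_n$. Let $P$ be the orthogonal projection on the span of the dictionary, $r\le M\wedge n$ its rank, and $\widehat S(\lambda)=\|Y-\mathsf f_\lambda\|_n^2$. The letters $c,C$ denote positive constants that may depend on $L$ and $\sigma$, and on $\eta$ or $\tau$ where these occur.

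Fix $0\le\tau\le1/4$. For $f\in\mathcal F_0$ and $\delta>0$ consider the hypotheses

$$G(H,H')\le\tau\delta\qquad\text{against}\qquad G(H,H')\ge\delta.\tag{2.1}$$

Call $\delta$ *undetectable* if, for some dictionary in $\mathcal F_0$, no test of (2.1) has both error probabilities uniformly at most $1/4$. Tests may depend on the dictionary. Let $\varphi_\tau(H,H')$ be the supremum of the undetectable $\delta$, and put $\varphi=\varphi_0$. Clearly $\varphi\le\varphi_\tau$.

## 3. Detection with residual sums of squares

We estimate the gain by

$$\widehat G(H,H')=\min_{\lambda\in H}\widehat S(\lambda)-\min_{\lambda\in H'}\widehat S(\lambda)-\frac{\sigma^2r}{n}I_{\{H'=\mathsf L\}}.$$

Put $\Delta=\psi^C$ for the pairs $(\mathsf{MS},\mathsf C)$ and $(\mathsf C,\mathsf L)$. Put $\Delta=\sqrt{M\wedge n}/n$ for $(\mathsf{MS},\mathsf L)$, and $\Delta=\psi^S_D+\sqrt{M\wedge n}/n$ for $(\mathsf S_D,\mathsf L)$.

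**Theorem 3.1.** *Assume* (A1), (A2) *and $\log M\le\sqrt n$. For each of these four pairs and all $x\ge1$, with probability at least $1-4e^{-x}$,*

$$|\widehat G-G|\le G/3+Cx\Delta .$$

**Corollary 3.2.** *Under the same assumptions, $\varphi_\tau\le C\Delta$ for each of the four pairs and all $0\le\tau\le1/4$.*

*Proof.* Take $x=3$ and reject when $\widehat G>\delta/2$. Both error probabilities are below $1/4$ as soon as $3C\Delta<\delta/6$. □

## 4. Detection of additional terms

Let $1\le D<D'\le M$ and $m=(D+D')\wedge M$. With the convention $0/0=0$, define

$$T_n=\inf_{\lambda\in\mathsf S_D}\ \sup_{u\in\mathsf S_m}\frac{\langle Y-\mathsf f_\lambda,\mathsf f_u\rangle_n}{\|\mathsf f_u\|_n},\qquad\epsilon_m(x)=\frac{\sigma^2}n\Big\{6m\log\frac{eM}m+4x\Big\}.$$

**Theorem 4.1.** *Assume* (A1) *and* (A2), *and let $x>0$. For the hypotheses $G(\mathsf S_D,\mathsf S_{D'})=0$ against $G(\mathsf S_D,\mathsf S_{D'})>4\epsilon_m(x)$, the test that rejects when $T_n^2>\epsilon_m(x)$ has both error probabilities at most $e^{-x}$. In particular, $\varphi(\mathsf S_D,\mathsf S_{D'})\le C\psi^S_{D'}$.*

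**Remark 1.** For an orthonormal dictionary, $G(\mathsf S_D,\mathsf S_{D+1})$ is the $(D+1)$st largest squared coefficient of $f$. Thresholding detects it at the rate $(\log M)/n$, whatever $D$. The next section shows that for general dictionaries the rate $\psi^S_D$ cannot be improved.

## 5. Lower bounds

**Theorem 5.1.** *Assume* (A1) *and* (A2), *and fix $0<\eta<1/2$ and $0<\tau\le1/4$. There exist constants $c>0$ and $n_0$ such that the following holds whenever $n,M\ge n_0$ and $\log M\le\sqrt n$.*

(i) $\varphi(\mathsf C,\mathsf L)\ge c\psi^C$.

(ii) $\varphi_\tau(\mathsf{MS},\mathsf C)\ge c\psi^C$. *If $M\le n^{1/2-\eta}$ or $M\ge n^{1/2+\eta}$, then also $\varphi(\mathsf{MS},\mathsf C)\ge c\psi^C$.*

(iii) *If $D\le M/2$ and $D\log(eM/D)\le n$, then $\varphi(\mathsf S_D,\mathsf S_{D'})\ge c\psi^S_D$ for all $D<D'\le M$.*

(iv) *Both $\varphi(\mathsf{MS},\mathsf L)$ and, for $D$ as in* (iii), *$\varphi(\mathsf S_D,\mathsf L)$ are at least $c\sqrt{M\wedge n}/n$.*

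Since $\mathsf S_M=\mathsf L$ and $\psi^S_{D'}\le2\psi^S_D$ for $D<D'\le2D$, Theorem 5.1, Corollary 3.2 and Theorem 4.1 together give (1.2).

The same construction shows that the general upper bound of [3] is attained without logarithmic loss, by a cone with no more generators than the orthant.

**Theorem 5.2.** *There are absolute constants $c>0$ and $d_0$ such that for every $d\ge d_0$ some convex cone $\mathcal K\subset\mathbb R^d$, generated by at most $d$ vectors, has the following property. From an observation of $N(\theta,I_d)$, no test of $\theta\in\mathcal K$ against $\operatorname{dist}^2(\theta,\mathcal K)\ge cd$ has both error probabilities at most $1/4$.*

**Remark 2.** In the proofs of (i) and (iii), the oracle risk of the smaller class is zero under one prior and at least a constant times its rate of aggregation under the other. Hence, under the same conditions, the numbers $R(\mathsf C)$ and $R(\mathsf S_D)$ cannot be estimated at a better worst-case rate than that of mimicking the oracles themselves.

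**Remark 3.** Two cases are not settled. For $M=n^{1/2+o(1)}$ and the exact null hypothesis, we do not find the precise order of $\varphi(\mathsf{MS},\mathsf C)$. Padding the dictionary of (ii) with zero functions shows only that it is $n^{-o(1)}\psi^C$. For $2D<D'<M$, our bounds on $\varphi(\mathsf S_D,\mathsf S_{D'})$ need not match. Also, the constants in the lower bounds are very small, and we have not tried to optimize them.

## APPENDIX A: PROOFS

Let $\rho_m=\sup_{u\in\mathsf S_m}\langle W,\mathsf f_u\rangle_n/\|\mathsf f_u\|_n$. By Lemma B.1 and $\binom Mm\le(eM/m)^m$,

$$\mathbb P\{\rho_m^2>\epsilon_m(x)\}\le e^{-x}.\tag{A.1}$$

### A.1. Proof of Theorem 3.1

Put $\mathcal C=\{\mathsf f_\lambda:\lambda\in\mathsf C\}$ and

$$Z=\sup_{g,g'\in\mathcal C}\{8\langle W,g-g'\rangle_n-\|g-g'\|_n^2\}.$$

We bound $Z$ by Maurey's argument, as in [4, 15]. The function $g-g'$ is the mean of a distribution on $\{0,\pm2f_1,\dots,\pm2f_M\}$. The average of $m$ independent draws has at most $m$ terms and the same mean. Its expected squared norm is at most $\|g-g'\|_n^2+4L^2/m$. Therefore $Z\le16\rho_m^2+4L^2/m$. We also have $Z\le16\rho_M^2$.

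Use the second bound if $M\le\sqrt n$. Otherwise use the first, with $m=\lceil\{n/\log(eM/\sqrt n)\}^{1/2}\rceil$. By (A.1), $Z\le Cx\psi^C$ with probability at least $1-e^{-x}$.

*The pair* $(\mathsf{MS},\mathsf C)$. Let $\Pi$ be the projection on $\mathcal C$ and

$$\gamma_j(y)=\|y-f_j\|_n^2-\|y-\Pi y\|_n^2=\max_{g\in\mathcal C}\{2\langle y-f_j,g-f_j\rangle_n-\|g-f_j\|_n^2\}.$$

Convexity gives $\gamma_j(y)\ge\|\Pi y-f_j\|_n^2$. Thus, if $(y,y')$ is either $(f,Y)$ or $(Y,f)$,

$$\gamma_j(y)-\gamma_j(y')\le2\langle y-y',\Pi y-f_j\rangle_n\le\{Z+\gamma_j(y)\}/4 .$$

Since $G=\min_j\gamma_j(f)$ and $\widehat G=\min_j\gamma_j(Y)$, we obtain $|\widehat G-G|\le(G+Z)/3$.

*The pairs* $(H,\mathsf L)$. Here $G=\min_{\lambda\in H}\|Pf-\mathsf f_\lambda\|_n^2$ and

$$\widehat G=\chi+\min_{\lambda\in H}\{\|Pf-\mathsf f_\lambda\|_n^2+2\langle W,Pf-\mathsf f_\lambda\rangle_n\},\qquad\chi=\|PW\|_n^2-\sigma^2r/n.$$

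By the $\chi^2$ inequality of [14, Lemma 1], $|\chi|\le2\sigma^2(\sqrt{rx}+x)/n$ with probability at least $1-2e^{-x}$.

If $H=\mathsf C$, use $\|Pf-g\|_n^2\ge G+\|g-\Pi f\|_n^2$ for $g\in\mathcal C$ to get

$$|\widehat G-G|\le|\chi|+2|\langle W,Pf-\Pi f\rangle_n|+Z/4 .$$

Since $\|Pf-\Pi f\|_n^2=G$, Lemma B.1 bounds the middle term by $G/3+Cx/n$, with probability at least $1-e^{-x}$. It remains to note that $\sqrt{M\wedge n}/n\le\psi^C$.

If $H\subset\mathsf S_D$, the vectors $Pf-\mathsf f_\lambda$ lie in $\binom MD$ fixed subspaces of dimension at most $D+1$. By Lemma B.1, with probability at least $1-e^{-x}$,

$$2|\langle W,Pf-\mathsf f_\lambda\rangle_n|\le\|Pf-\mathsf f_\lambda\|_n^2/3+Cx\psi^S_D\qquad\text{for all }\lambda\in H.$$

This proves the claim for $\mathsf S_D$. It also covers $\mathsf{MS}\subset\mathsf S_1$, because $\log M\le\sqrt{M\wedge n}$. □

### A.2. Proof of Theorem 4.1

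Suppose that $G=0$. The residual of an $\mathsf S_D$ oracle is then orthogonal to every $f_j$, since otherwise one more term would reduce the risk. Hence $T_n\le\rho_m$.

Suppose that $G>0$, and let $\lambda'$ be an $\mathsf S_{D'}$ oracle. For any $\lambda\in\mathsf S_D$, the vector $u=\lambda'-\lambda\in\mathsf S_m$ satisfies

$$2\langle f-\mathsf f_\lambda,\mathsf f_u\rangle_n\ge G+\|\mathsf f_u\|_n^2\ge2\sqrt G\,\|\mathsf f_u\|_n,$$

and $\mathsf f_u\neq0$. Hence $T_n\ge\sqrt G-\rho_m$. Now apply (A.1). □

### A.3. Two priors and a cone

We hide one bit by applying Shamir's secret sharing [21] recursively along a forest. The alphabets grow with the height. They grow fast enough to keep encodings of different bits far apart, and slowly enough to keep the total number of local states proportional to the number of leaves.

Fix an integer $t\ge1$ and put $\ell=256t$. Let $q_i=2^{i+4}$, $B_0=1$ and $B_i=q_0\cdots q_{i-1}$. Take $k$ trees of height $h$ in which each node of height $i\ge1$ has $q_{i-1}$ children, indexed by the field $\mathbb F_{q_{i-1}}$. There are $B=kB_h$ leaves and $B/B_i$ nodes of height $i$.

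For a real number $b\ge1$ we use two forests, both with $b/2<B\le b$:

- the *standard forest* has $B_h\le b<B_{h+1}$ and $k=\lfloor b/B_h\rfloor<q_h$;
- the *flat forest* has $h=0$ and $k=\lfloor b\rfloor$.

A *state* of a node of height $i$ is a pair $\alpha=(s,\nu)$ made of a *symbol* $s\in\mathbb F_{q_i}$ and a *key* $\nu$.

For a leaf, $\nu\in\mathbb F_2^t$, and the state emits the word $\xi(\alpha)\in\{-1,1\}^\ell$ of Lemma B.2.

For $i\ge1$, we take $\nu\in\mathbb F_{q_{i-1}}$ and fix an injection $s\mapsto(s',s'')$ of $\mathbb F_{q_i}$ into $\mathbb F_{q_{i-1}}^2$. The state *passes* the symbol $\nu+s'\zeta+s''\zeta^2$ to the child with index $\zeta$. With a uniform key, any single child receives a uniform symbol. Two states with different symbols pass the same symbol to at most two children, because a nonzero polynomial of degree at most two has at most two roots.

Summing over the heights shows that there are at most

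$$2B\ \text{nodes},\qquad19B\ \text{pairs (node, symbol)},\qquad2^{t+6}B\ \text{pairs (node, state)}.\tag{A.2}$$

A *labeling* $\omega$ gives each node $v$ a state $\omega_v$, with symbol $s_v$, in such a way that each child carries the symbol passed by its parent. It has *type* 0, respectively 1, if all roots carry the symbol 0, respectively 1. A random labeling of a given type is obtained by drawing all keys independently and uniformly.

**Lemma A.1.** *There is an absolute constant $0<a_0\le2^{-15}$ such that the following holds for $0<a\le a_0$. For a random labeling, observe $a\xi(\omega_v)$ at every leaf $v$. At every nonroot node $v$ of height $i$, observe also $b_i$ times the indicator vector of $s_v$, where the $b_i$ are fixed and $|b_i|\le q_i^{-3}/8$. Let all observations carry independent standard Gaussian noise. Then the total variation distance between their laws under the two types is at most $1/64$ for the standard forest, and at most $B(2^{15}a)^{t/32}$ for the flat forest.*

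*Proof.* We replace noise by erasures, as in [9]. Recursive amplification of secrecy against erasures is also used in [1].

Finitely many laws $P_s$ with $\int\min_sdP_s\ge1-p$ can be written as $P_s=(1-p)Q+pQ_s$. For the two laws $N(\pm a,1)$ we may take $p=a$. For the noisy indicator vector we may take $p=q_i^{-2}/8$, because each of its $q_i$ laws is within $|b_i|$ of the standard Gaussian law in total variation. Thus each coordinate of a word, and each indicator vector, is independently *open* with the corresponding probability $p$. If it is not open, it is drawn without reference to $\omega$.

Condition on which observations are open. Call a node *exposed* if one of the following holds:

- its indicator vector is open;
- it is a leaf with more than $t/32$ open coordinates;
- it has at least two exposed children.

We claim that if $v$ is not exposed, the law of all observations in its subtree, given $s_v$, does not depend on $s_v$. For a leaf this is Lemma B.2(b). For another node, the subtrees of its children are independent given its state. By induction, those of the unexposed children have fixed laws. The exposed child, if there is one, receives a uniform symbol. This proves the claim.

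The total variation distance is therefore at most the probability that some root is exposed. With $j=\lfloor t/32\rfloor+1$, a leaf has more than $t/32$ open coordinates with probability at most

$$\binom\ell ja^j\le(e\ell a/j)^j\le p_*:=(2^{15}a)^{t/32}.$$

This settles the flat case. Choose $a_0$ so that $p_*\le2^{-11}$ for all $t\ge1$. If $p_i$ is the probability that a node of height $i$ is exposed, then

$$q_0^2p_0\le2^8p_*+\tfrac18\le\tfrac14,\qquad q_{i+1}^2p_{i+1}\le4q_i^2\binom{q_i}2p_i^2+\tfrac18\le2(q_i^2p_i)^2+\tfrac18 .$$

Hence $q_i^2p_i\le1/4$ for all $i$. For the standard forest this gives $kp_h\le1/(4q_h)\le1/64$. □

We next describe the labelings by a cone with one generator per state. This is a penalized form of the linear description of dynamic programs in [17].

Let $E$ be a Euclidean space with an orthonormal basis made of vectors $e_{v,l}$, for leaves $v$ and $0\le l\le\ell$, and $e'_{v,s}$, for nonroot nodes $v$ and their symbols $s$. For a leaf put $x_v(\alpha)=\ell^{-1/2}\sum_{l=1}^\ell\xi_l(\alpha)e_{v,l}$. Fix weights $0<w_0\le w_1\le\cdots$. For a node $v$ of height $i$ in state $\alpha=(s,\nu)$, define

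$$F_{v,\alpha}=I_{\{v\text{ is a leaf}\}}\{e_{v,0}+x_v(\alpha)\}+I_{\{v\text{ is not a root}\}}\,w_ie'_{v,s}-\sum_{u\text{ child of }v}w_{i-1}e'_{u,\alpha[u]},$$

where $\alpha[u]$ is the symbol passed to $u$. Call $(v,\alpha)$ *admissible* unless $v$ is a root and $s\ne0$. Let $\mathcal K$ be the convex cone generated by the admissible $F_{v,\alpha}$.

For a labeling $\omega$, put $x_\omega=\sum_vx_v(\omega_v)$ and $\mathbf e=\sum_ve_{v,0}$, both sums running over the leaves. Writing $i$ for the height of $v$, set

$$\pi_v(s)=B_i\big(I_{\{s=s_v\}}-4/q_i\big),\qquad z_\omega=\sum_{v\text{ not a root}}\sum_s\frac{\pi_v(s)}{w_i}e'_{v,s},$$

$$\theta_\omega=x_\omega+\mathbf e,\qquad y_\omega=x_\omega-\mathbf e/2-z_\omega .$$

The vectors $x_\omega,\mathbf e,z_\omega$ are orthogonal, $|x_\omega|^2=|\mathbf e|^2=B$, and $\sum_s\pi_v^2(s)\le2B_i^2$. Thus

$$|\theta_\omega|^2=2B,\qquad\langle y_\omega,\theta_\omega\rangle=B/2,\qquad|z_\omega|^2\le2B\sum_{i<h}B_i/w_i^2.\tag{A.3}$$

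**Lemma A.2.** *We have $\theta_\omega=\sum_vF_{v,\omega_v}$, so that $\theta_\omega\in\mathcal K$ if $\omega$ has type* 0. *If $\omega$ has type* 1, *then $\langle y_\omega,g\rangle\le0$ for all $g\in\mathcal K$.*

*Proof.* In $\sum_vF_{v,\omega_v}$ the $e'$ terms cancel between each child and its parent, which gives the first assertion.

For the second, let $\alpha=(s,\nu)$ and write

$$\langle y_\omega,F_{v,\alpha}\rangle=J-I_{\{v\text{ is not a root}\}}\pi_v(s).$$

Here $J=\langle x_v(\omega_v),x_v(\alpha)\rangle-1/2$ for a leaf, and $J=\sum_u\pi_u(\alpha[u])$ for other nodes. We check that $J\le\pi_v(s)$.

For a leaf with $s=s_v$, we have $J\le1/2\le3/4=\pi_v(s)$. For a leaf with $s\ne s_v$, Lemma B.2(a) gives $J\le-1/4=\pi_v(s)$. At height $i\ge1$,

$$J=B_{i-1}\big(\#\{u:\alpha[u]=s_u\}-4\big),\qquad\pi_v(s)=B_{i-1}\big(q_{i-1}I_{\{s=s_v\}}-2\big).$$

The count is always at most $q_{i-1}$, and it is at most 2 if $s\ne s_v$. So again $J\le\pi_v(s)$.

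This proves the assertion for nonroot generators. An admissible root has $s=0\ne s_v$, and then $J\le\pi_v(s)<0$. □

Our usual choice of weights will be

$$w_i=w\sqrt{2^iB_i},\quad w\ge1,\qquad\text{for which}\quad|z_\omega|^2\le4B/w^2.\tag{A.4}$$

With $w=1$ we have $|y_\omega|^2\le21B/4$. By Lemma A.2 and (A.3), every $\omega$ of type 1 then satisfies

$$\operatorname{dist}^2(\theta_\omega,\mathcal K)\ge\langle y_\omega,\theta_\omega\rangle^2/|y_\omega|^2\ge B/21.\tag{A.5}$$

### A.4. Proof of Theorem 5.1

In each case we exhibit a dictionary and a prior on each of the two hypotheses, such that the two mixture laws of $Y$ are at total variation distance less than $1/2$. This excludes a test with both errors at most $1/4$. Functions vanish wherever they are not specified.

*Preparation for* (i) *and* (ii). Take

$$t=1\vee\lfloor\log_2(M/\sqrt n)\rfloor,\qquad b=c_0\min\{M,\sqrt{n/t}\}.$$

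Note that $t\le2\sqrt n$. If $c_0$ is small and $n_0$ is large, either forest satisfies

$$B\ge8,\qquad2^{t+6}B\le M/2,\qquad42B\ell\le n,\qquad Bt/n\ge c\psi^C.\tag{A.6}$$

Let $n_1$ be the largest power of two with $n_1\ell\le n$, so that $n_1\ge21B$. Arrange $n_1\ell$ design points in an $n_1\times\ell$ array. By (A.2), a Hadamard matrix of order $n_1$ supplies mutually orthogonal sign vectors $\mathbf h_v,\mathbf h_v^0$ for the leaves and $\mathbf h_{v,s}$ for the pairs (node, symbol).

Put $\beta=a\sigma/\sqrt{n_1}\le a\sigma\sqrt{2\ell/n}$, with $a=a_0$ unless stated otherwise. Define a linear map $\Phi$ from $E$ to functions as follows. For $l\ge1$, the function $\Phi e_{v,l}$ equals $\beta\sqrt\ell\,\mathbf h_v$ in column $l$ and zero in the other columns. The functions $\Phi e_{v,0}$ and $\Phi e'_{v,s}$ equal $\beta\mathbf h_v^0$ and $\beta\mathbf h_{v,s}$, respectively, in every column. Then

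$$\|\Phi u\|_n^2=\gamma|u|^2,\qquad\gamma=a^2\sigma^2\ell/n,\qquad\gamma B\ge c\psi^C.$$

Observing (1.1) with $f=\Phi u$ is equivalent to observing $a\sqrt\ell\,u$ in standard Gaussian noise.

The functions $\Phi x_v(\alpha)$, $\Phi e_{v,0}$ and $\Phi e'_{v,s}$ are bounded by $\beta$. Hence $\Phi F_{v,\alpha}$ is bounded by $\beta\mu_v$, where $\mu_v=2+q_iw_i$. Put

$$\mu=\sum_v\mu_v,\qquad f_{v,\alpha}=(\mu/\mu_v)\,\Phi F_{v,\alpha}.$$

By Lemma A.2, $\Phi\theta_\omega=\sum_v(\mu_v/\mu)f_{v,\omega_v}$ is a convex combination. All these functions belong to $\mathcal F_0$ provided that

$$\beta\mu\le L.\tag{A.7}$$

For the weights (A.4), $\mu=B\sum_{i\le h}(2+q_iw_i)/B_i\le CwB$, because $B_i\ge16^i$. Since $B\le c_0\sqrt{n/t}$, condition (A.7) holds for $c_0$ small enough, depending on $w$.

*The pair* $(\mathsf C,\mathsf L)$. Use the standard forest and the weights (A.4) with $w=1$. The dictionary consists of the admissible $f_{v,\alpha}$, the other $f_{v,\alpha}$ multiplied by a small $\varepsilon>0$, and zero functions. Let $f=\Phi\theta_\omega$, with $\omega$ random of type 0 or of type 1.

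For both types $R(\mathsf L)=0$, and for type 0 also $R(\mathsf C)=0$. Every $\mathsf f_\lambda$ with $\lambda\in\mathsf C$ is within $\varepsilon L$ of $\Phi\mathcal K$. Hence, for type 1 and small $\varepsilon$, (A.5) gives $R(\mathsf C)\ge\gamma B/22$. Lemma A.1 with $b_i=0$ proves (i).

*The pair* $(\mathsf{MS},\mathsf C)$. The dictionary now consists of the admissible $f_{v,\alpha}$, completed by at least one zero function. Let $f=\Phi u_\omega$, with the following choices.

(a) For $\varphi_\tau$, take the standard forest, the weights (A.4) with $w=8/\sqrt\tau$, and $u_\omega=x_\omega-\mathbf e/2$. Lemma A.1 applies with $b_i=0$.

(b) For $\varphi$ and $M\ge n^{1/2+\eta}$, take the flat forest, $w_0=1$ and $u_\omega=y_\omega$. Here $z_\omega=0$ and $t\ge(\eta/2)\log_2n$. Choose $a\le a_0$ with $(2^{15}a)^{\eta/64}\le1/2$. Lemma A.1 bounds the total variation distance by $B/n\le n^{-1/2}$.

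(c) For $\varphi$ and $M\le n^{1/2-\eta}$, take the standard forest, $w_i=B_iq_i^3$ and $u_\omega=y_\omega$. Here $t=1$. After a deterministic shift, Lemma A.1 applies with $b_i=-16a\,q_i^{-3}$. Since $B\ge B_h\ge2^{h^2/2}$,

$$\mu\le CBq_h^4\le CB^{1+\eta}\le Cc_0\sqrt n,$$

so (A.7) holds for small $c_0$. Moreover $|z_\omega|^2\le B/64$ by (A.3). The function $\Phi z_\omega$ is bounded by $5\beta\sum_vq_i^{-3}\le\beta B/2$.

In all three cases $f$ is bounded by $2\beta B\le\beta\mu\le L$, and the two mixtures are at distance less than $1/2$. It remains to evaluate the gain.

Let $\omega$ have type 1. Since $R(\mathsf{MS})\le\|f\|_n^2$ and all convex combinations lie in $\Phi\mathcal K$, Lemma A.2 gives

$$G\le\gamma\sup_{g\in\mathcal K}\{2\langle u_\omega,g\rangle-|g|^2\}\le\gamma|u_\omega-y_\omega|^2 .$$

This is zero in cases (b) and (c), and at most $\tau\gamma B/16$ in case (a).

Let $\omega$ have type 0. The function $\Phi\theta_\omega/4$ has weights in $\mathsf C$, and $\langle u_\omega,\theta_\omega\rangle=B/2$. Therefore

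$$\|f\|_n^2-R(\mathsf C)\ge\gamma(B/4-B/8)=\gamma B/8 .$$

On the other hand, $\langle x_\omega-\mathbf e/2,F_{v,\alpha}\rangle\le|F_{v,\alpha}|/\sqrt8$ for every generator. Indeed, for a leaf the scalar product is at most $1/2$ and $|F_{v,\alpha}|^2\ge2$, and for other nodes the scalar product is zero. In all three cases $u_\omega$ is within $\sqrt B/8$ of $x_\omega-\mathbf e/2$. Since each $f_j$ is a nonnegative multiple of some $\Phi F_{v,\alpha}$,

$$\|f\|_n^2-R(\mathsf{MS})\le\gamma\big(1/\sqrt8+\sqrt B/8\big)^2\le\gamma(1/4+B/32)\le\gamma B/16 .$$

Thus $G\ge\gamma B/16$. The value $\delta=\gamma B/16$ is undetectable, which proves (ii).

*The pairs* $(\mathsf S_D,\mathsf S_{D'})$. Take the standard forest with

$$b=1\vee c_0D,\qquad t=1\vee\lfloor c_0\log(M/D)\rfloor,$$

and put $N=B\ell$. Let $V$ be the number of nodes; it equals 1 or is at most $2c_0D$. We have

$$2^{t+6}B\le128(\sqrt M+c_0M),\qquad Bt\le1+3c_0n,\qquad D\le n/\log(2e)\le0.6n.$$

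So, for small $c_0$ and large $n_0$,

$$V\le D,\qquad2^{t+6}B+D+1\le M,\qquad2N+D\le n,\qquad N/n\ge c\psi^S_D.$$

Assign a coordinate $\lambda_{v,\alpha}$ of $\mathbb R^M$ to each pair (node, state), allowing only the symbols 0 and 1 at the roots. Reserve $D-V$ *padding* coordinates and one *flag* coordinate. Let $\kappa(\lambda)=\sum_\alpha\lambda_{v_0,\alpha}$ for a fixed node $v_0$. Define a linear subspace $\mathcal Z\subset\mathbb R^M$ by the following conditions.

- The weights of every node sum to $\kappa(\lambda)$, every padding coordinate equals $\kappa(\lambda)$, and the unassigned coordinates vanish.
- For every nonroot $u$ and every $s$, the total weight of the states of $u$ with symbol $s$ equals that of the states of its parent that pass $s$ to $u$.
- At every root, the total weight of the states with symbol 1 equals the flag.

A labeling $\omega$ of either type defines a zero-one vector $\lambda^\omega\in\mathcal Z$. It has $D$ nonzero coordinates for type 0, and $D+1$ for type 1.

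Conversely, let $\lambda\in\mathcal Z\cap\mathsf S_D$ with $\kappa(\lambda)\ne0$. The nodes and the padding already use $D$ nonzero coordinates. So each node has exactly one active state, and the flag vanishes. Hence $\lambda$ is a multiple of some $\lambda^{\omega'}$ of type 0.

Define a linear map $U:\mathbb R^M\to\mathbb R^{2N}$. The first $N$ coordinates of $U\lambda$ all equal $\kappa(\lambda)$. The others form the blocks $\sum_\alpha\lambda_{v,\alpha}\xi(\alpha)$, one for each leaf. Thus $U\lambda^\omega$ is a sign vector.

Let $\omega$ have type 1 and $\omega'$ type 0. Lemma A.2 gives $\langle y_\omega,\theta_{\omega'}\rangle\le0$, that is, $\langle x_\omega,x_{\omega'}\rangle\le B/2$. Therefore $0\le\langle U\lambda^\omega,U\lambda^{\omega'}\rangle\le3N/2$. The squared distance from $U\lambda^\omega$ to any multiple of $U\lambda^{\omega'}$ is thus at least $2N(1-9/16)$. Its squared distance to any $U\lambda$ with $\kappa(\lambda)=0$ is at least $N$. Consequently,

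$$|U\lambda^\omega-U\lambda|^2\ge7N/8\qquad\text{for all }\lambda\in\mathcal Z\cap\mathsf S_D.\tag{A.8}$$

We enforce the conditions defining $\mathcal Z$ with $D$ more design points. The coordinate subspaces of dimension $D$ have finitely many images in $\mathbb R^M/\mathcal Z$, and a generic linear map into $\mathbb R^D$ is injective on each image. This gives a linear map $A:\mathbb R^M\to\mathbb R^D$ that vanishes on $\mathcal Z$ and on no other element of $\mathsf S_D$.

Within each of these coordinate subspaces, project on the kernel of $A$. After multiplying $A$ by a large constant, we find that every $\lambda\in\mathsf S_D$ admits $\lambda'\in\mathcal Z\cap\mathsf S_D$ with $|U\lambda-U\lambda'|\le|A\lambda|$. By (A.8), for $\omega$ of type 1,

$$|U\lambda^\omega-U\lambda|^2+|A\lambda|^2\ge7N/16\qquad\text{for all }\lambda\in\mathsf S_D.\tag{A.9}$$

Choose the dictionary so that $\mathsf f_\lambda$ has the values $\varepsilon(U\lambda,A\lambda)$ on $2N+D$ design points, with $\varepsilon>0$ small enough for (A2). Let $f$ have the values $a\sigma(U\lambda^\omega,0)$, where $a=a_0\wedge(L/\sigma)$.

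For both types $R(\mathsf S_{D'})=0$. For type 0 also $R(\mathsf S_D)=0$. For type 1, (A.9) and the invariance of $\mathsf S_D$ under scaling give $R(\mathsf S_D)\ge7a^2\sigma^2N/(16n)$. Lemma A.1 with $b_i=0$ proves (iii).

*The $\chi^2$ term.* This argument is classical; see [2]. Let $d=M\wedge n$. Take $f_j=(L/2)I_{\{X_j\}}$ for $j\le d$ and $f_j=f_1$ for $j>d$. Under the null hypothesis let $f=f_1$. Under the alternative, add to $f_1$ independent values $\pm c_0\sigma d^{-1/4}$, with equal probabilities, at $X_1,\dots,X_d$.

For small $c_0$ these functions belong to $\mathcal F_0$. The $\chi^2$ divergence between the two laws is

$$\cosh^d(c_0^2/\sqrt d)-1\le e^{c_0^4/2}-1<1,$$

so their total variation distance is below $1/2$. Under the alternative, $R(\mathsf L)=0$ and

$$R(\mathsf S_D)\ge(d-D-1)c_0^2\sigma^2/(n\sqrt d).$$

Since $D\le0.6d$ and $\mathsf{MS}\subset\mathsf S_1$, this proves (iv). □

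### A.5. Proof of Theorem 5.2

Take $t=1$, the standard forest with $b=d/276$, and the weights (A.4) with $w=1$. By (A.2), $\dim E\le276B\le d$, and $\mathcal K$ has at most $128B\le d$ generators. Embed $E$ isometrically in $\mathbb R^d$ and let $\theta=16a_0\theta_\omega$.

For type 0 we have $\theta\in\mathcal K$. For type 1, (A.5) gives $\operatorname{dist}^2(\theta,\mathcal K)\ge256a_0^2B/21\ge cd$. By Lemma A.1, the two mixtures are at total variation distance at most $1/64$. □

## APPENDIX B: TECHNICAL LEMMAS

**Lemma B.1.** *Consider $N$ fixed subspaces of dimension at most $d$, and let $x>0$. With probability at least $1-e^{-x}$, every $g$ in their union satisfies*

$$\langle W,g\rangle_n^2\le\frac{\sigma^2}n(2d+4\log N+4x)\|g\|_n^2 .$$

*Proof.* On one subspace, the supremum of $n\langle W,g\rangle_n^2/(\sigma^2\|g\|_n^2)$ is a $\chi^2$ variable with at most $d$ degrees of freedom. Use $\mathbb E\exp(\chi_d^2/4)=2^{d/2}\le e^{d/2}$, Markov's inequality and the union bound. □

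The last lemma is an instance of coset coding for the wire-tap channel [19].

**Lemma B.2.** *Let $t\ge1$ and $\ell=256t$. There exist words $\xi(s,\nu)\in\{-1,1\}^\ell$, for $s\in\mathbb F_{16}$ and $\nu\in\mathbb F_2^t$, such that:*

(a) *words with different symbols $s$ have scalar product at most $\ell/4$;*

(b) *for each $s$ and uniform $\nu$, any collection of at most $t/32$ coordinates of $\xi(s,\nu)$ consists of independent uniform signs.*

*Proof.* Identify $\mathbb F_{16}$ with $\mathbb F_2^4$. Draw independent uniform vectors $g_l\in\mathbb F_2^4$ and $g'_l\in\mathbb F_2^t$, and put $\xi_l(s,\nu)=(-1)^{g_l\cdot s+g'_l\cdot\nu}$.

The coordinatewise product of two words with different symbols is a word with $s\ne0$. Its coordinates are independent uniform signs. By Hoeffding's inequality, (a) fails with probability at most $2^{t+4}e^{-\ell/32}<1/2$.

Property (b) holds if no nonempty set of at most $t/32$ vectors $g'_l$ sums to zero. For $t<32$ this is vacuous. For $t\ge32$ it fails with probability at most $2^{-t}(32e\ell/t)^{t/32}\le2^{-t/2}<1/2$. Hence some choice satisfies both properties. □

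## REFERENCES

[1] Ananth, P., Ishai, Y. and Sahai, A. (2018). Private circuits: A modular approach. In *CRYPTO 2018*.

[2] Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**.

[3] Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* **12**.

[4] Bunea, F., Tsybakov, A. B. and Wegkamp, M. H. (2007). Aggregation for Gaussian regression. *Ann. Statist.* **35**.

[5] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**.

[6] Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**.

[7] Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model. *Bernoulli* **27**.

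[8] Dai, D., Rigollet, P., Xia, L. and Zhang, T. (2014). Aggregation of affine estimators. *Electron. J. Stat.* **8**.

[9] Duc, A., Dziembowski, S. and Faust, S. (2014). Unifying leakage models: From probing attacks to noisy leakage. In *EUROCRYPT 2014*.

[10] Harvey, D. I., Leybourne, S. J. and Newbold, P. (1998). Tests for forecast encompassing. *J. Bus. Econom. Statist.* **16**.

[11] Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* **30**.

[12] Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* **57**.

[13] Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems* **31**.

[14] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**.

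[15] Lecué, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli* **19**.

[16] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**.

[17] Martin, R. K., Rardin, R. L. and Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. *Oper. Res.* **38**.

[18] Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738**. Springer.

[19] Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. *AT&T Bell Lab. Tech. J.* **63**.

[20] Rigollet, P. and Tsybakov, A. B. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* **39**.

[21] Shamir, A. (1979). How to share a secret. *Comm. ACM* **22**.

[22] Tsybakov, A. B. (2003). Optimal rates of aggregation. *Lecture Notes in Artificial Intelligence* **2777**. Springer.

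[23] Wang, Z., Paterlini, S., Gao, F. and Yang, Y. (2014). Adaptive minimax regression estimation over sparse $\ell_q$-hulls. *J. Mach. Learn. Res.* **15**.
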